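# SENDING ONLY THE MODEL IS NEAR-OPTIMAL FOR SINGLE-GRADIENT RANDOM-WALK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In random-walk learning, a message travels from client to client and each client updates it using its own loss. Two ways of saving communication have been proposed: sending nothing but the model, and evaluating several gradients per visit. We study what each is worth for $n$ clients with $M$-smooth non-convex losses, initial gap $\Delta$ and gradient heterogeneity $\varsigma$. Under uniform sampling and with one gradient per visit, an $\varepsilon$-stationary point takes

$$\widetilde\Theta\Big(\frac{M\Delta}{\varepsilon^2}\min\Big\{\frac{\varsigma^2}{\varepsilon^2},\sqrt n\Big\}\Big)$$

rounds, apart from a start-up cost. The upper bound uses messages consisting of the model alone. It improves the factor $n^{2/3}$ of SAGA and MISO to $\sqrt n$, and it extends to every symmetric ergodic walk. The lower bound holds for all randomized methods with messages of any size. It shows that a second gradient per visit can save a factor $n^{1/4}$. It also answers a question of Arjevani et al.: with one query per sample, the $\varepsilon^{-4}$ rate of SGD is optimal even when every sampled loss is smooth.

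## 1 INTRODUCTION

Decentralized learning trains one model on data held by many clients, without a server. Random-walk methods do this with one active client per round. That client receives a message, computes on its own data, and forwards a message to a random neighbor. The communication cost is the number of rounds times the size of a message.

Many optimizers put more than the model into the message. Adaptive methods add momentum and a preconditioner (Sun et al., 2022; Triastcyn et al., 2022), and variance-reduced methods add a gradient estimate (Even, 2023). The Localized SAM optimizer (Anonymous, n.d.) goes the other way: it sends only the model and evaluates several gradients on each visit. Its authors argue that the first change costs nothing and that the second saves communication.

Their argument compares upper bounds of order $\varepsilon^{-4}$, so it leaves two questions open. Could a longer message allow a much faster method? Could a better method with one gradient per visit do as well as a method with several?

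The known bounds leave a polynomial gap. With two gradients per visit and auxiliary vectors in the message, the number of rounds scales as $\sqrt n$ (Fang et al., 2018; Li et al., 2021). With one gradient per visit, the best bound we know of scales as $n^{2/3}$ (Reddi et al., 2016; Qian et al., 2019). The standard lower bounds for smooth components allow several evaluations, so they cannot separate the two cases.

We make the following contributions.

- We give the *Revisit optimizer*, which sends only the model and evaluates at most one gradient per round, at the received vector. It needs $\widetilde O(\tau_{\rm hit}+\sqrt{\tau\tau_{\rm hit}}\,M\Delta/\varepsilon^2)$ rounds under arbitrary heterogeneity, where $\tau$ and $\tau_{\rm hit}$ are the relaxation and hitting times. On expanders this is $\widetilde O(n+\sqrt n\,M\Delta/\varepsilon^2)$.
- We prove a lower bound for every method with one gradient per round. Under uniform sampling it matches the better of SGD and the Revisit optimizer, up to logarithms. In this setting, no auxiliary message improves the worst-case rate by more than a polylogarithmic factor.
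- We deduce a polynomial separation between one and two gradients per visit, and settle the single-query question of Arjevani et al. (2023).

## 2 Related Works

We consider $n\ge2$ clients and the problem

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\frac1n\sum_{i=1}^n\mathcal L_i(w).\tag{1}$$

The goal is a point with $\|\nabla\mathcal L(w)\|\le\varepsilon$. The active clients $i_1,i_2,\dots$ form a Markov chain with transition matrix $P$, which the optimizer does not control. *Uniform sampling* means $P_{ij}=1/n$. Clients compute exact gradients of their own losses. We write $K$ for the number of points at which the active client may evaluate its loss and gradient in one round.

**Random-walk methods.** Walkman (Mao et al., 2020) applies ADMM along the walk. MC-SAG (Even, 2023) needs $\widetilde O(\tau_{\rm hit}M\Delta/\varepsilon^2)$ rounds. Powell & Lyu (2024) replace the hitting time by the random target time, which has the same order on expanders and on vertex-transitive graphs. Both quantities are $\Omega(n)$ when the stationary distribution is uniform.

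**Variance reduction.** Under uniform sampling, SAGA (Reddi et al., 2016) and MISO (Qian et al., 2019) attain the factor $n^{2/3}$ with $K=1$. SPIDER (Fang et al., 2018), nested variance reduction (Zhou et al., 2018) and PAGE (Li et al., 2021) attain $\sqrt n$, up to logarithms, by evaluating each sampled loss at two points.

Our method uses three existing ideas. The nested estimator is due to Zhou et al. (2018), and a binary-tree form appears in Asi et al. (2021). Rescaling a displacement made of small local steps is used in SCAFFOLD (Karimireddy et al., 2020). Storing a value at about $\sqrt n$ random nodes is the idea of probabilistic quorum systems (Malkhi et al., 2001). Our addition is to estimate gradient differences from chance revisits, and to show that this costs the same at every level of the nesting.

**Lower bounds.** Carmon et al. (2020) prove $\Omega(\varepsilon^{-2})$ using a randomly rotated chain of hidden directions, a technique we also use. Arjevani et al. (2023) prove $\Omega(\varepsilon^{-4})$ without smoothness of the samples and $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. They leave open whether $\varepsilon^{-3}$ can be attained with $K=1$. Drori & Shamir (2020) prove $\Omega(\varepsilon^{-4})$ for SGD itself. Peng et al. (2026) prove that the factor $\sqrt n$ is necessary for individually smooth finite sums when heterogeneity is unrestricted.

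## 3 Model-only Random-walk Learning

We call a method *model-only* if it has two properties:

1. Its message is one vector $x\in\mathbb R^d$, together with counters of logarithmic length that do not depend on the losses.
2. The active client evaluates at most one gradient, at the received $x$.

Clients may keep local state. As in Anonymous (n.d.), a real vector counts as one unit of communication.

### 3.1 Proposed Method

In SAGA and MISO, a client compares its new gradient with one that is typically $n$ rounds old. A few clients return much sooner. Under uniform sampling, two windows of $m$ rounds share about $m^2/n$ clients. If the model is $w'$ in the first window and $w$ in the second, these clients estimate $\nabla\mathcal L(w)-\nabla\mathcal L(w')$ with variance about $(n/m^2)M^2\|w-w'\|^2$.

The variance thus falls quadratically in the window length. The squared distance between iterates grows at most quadratically in the number of steps between them. A comparison across $2^\ell$ steps therefore needs windows of about $2^\ell\sqrt n$ rounds. It is made once every $2^\ell$ steps, so each scale costs about $\sqrt n$ rounds per step.

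Fix a depth $H$. Step $k$ is a *refresh* if $2^H$ divides $k$. For any other step, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and call $p(k)=k-2^{\ell(k)}$ the *parent* of $k$. The method performs

$$w_{k+1}=w_k-\eta v_k,\qquad v_k=\begin{cases}\nabla\mathcal L(w_k)&\text{at a refresh},\\ v_{p(k)}+\widehat d_k&\text{otherwise},\end{cases}\tag{2}$$

where $\widehat d_k$ estimates $\nabla\mathcal L(w_k)-\nabla\mathcal L(w_{p(k)})$.

The estimate $v_p$ is never sent, because $-\eta v_p=w_{p+1}-w_p$ is a difference of two past models. These are accessed through one operation.

> **Rescale$(w,c)$.** Forward the message $x$ unchanged until it reaches a client that has stored $w$. That client replaces $x$ by $w+c(x-w)$.

**Algorithm 1** Revisit optimizer. Each Store, Record, Refresh, Report and Rescale phase begins with $g$ idle rounds.

1. **Input:** step sizes $\eta,\delta$, integers $H,S,g,m$, and window lengths $m_\ell$. Set $x=w_0$.
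2. **For** $k=0,\dots,S-1$, with $w_k$ denoting the message at the start of the step:
   1. *Store.* Forward $x$ for $m$ rounds. Each visited client stores $w_k$.
   2. *Record.* For each $j<S$ with $p(j)=k$, run a separate phase that forwards $x$ for $m_{\ell(j)}$ rounds. Each visited client $i$ stores $\nabla\mathcal L_i(w_k)$ and its number of visits $N_j(i)$ in that window.
   3. **If** $k$ is a refresh, run *Refresh*. Forward $x$ until every client has computed $\nabla\mathcal L_i(w_k)$. Then each client, on its next visit, subtracts $(\eta/n)\nabla\mathcal L_i(w_k)$ from $x$.
   4. **Otherwise**, put $p=p(k)$ and $\ell=\ell(k)$, and run *Report*. For $m_\ell$ rounds, an active client $i$ with $N_k(i)>0$ performs
   $$x\leftarrow x-\delta\,\frac{nN_k(i)}{m_\ell^2}\big(\nabla\mathcal L_i(x)-\nabla\mathcal L_i(w_p)\big).$$
   Then run Rescale$(w_k,\eta/\delta)$, Rescale$(w_{p+1},1/2)$ and Rescale$(w_p,2)$.
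3. **Output** $w_k$ for a uniformly random $k\in\{0,\dots,S-1\}$, drawn in advance.

Write the message after Report as $w_k-\delta\widehat d_k$. The first rescaling turns it into $w_k-\eta\widehat d_k$. The other two together add $w_{p+1}-w_p$. This gives (2).

### 3.2 Communication Cost

Table 1 compares the methods under uniform sampling. In Algorithm 1, the counters record only the step, the phase and the progress within the phase. A client keeps $O(H)=O(\log n)$ vectors, since it needs data only for the current step, its ancestors, and the steps directly after those ancestors.

**Table 1:** Rounds in units of $M\Delta/\varepsilon^2$, for $\varsigma\ge\varepsilon$. Logarithms and start-up costs are omitted.

| Method | $K$ | Vectors per message | Rounds |
|---|---|---|---|
| SGD | 1 | 1 | $\varsigma^2/\varepsilon^2$ |
| MC-SAG | 1 | 2 | $n$ |
| SAGA | 1 | 2 | $n^{2/3}$ |
| MISO | 1 | 1 | $n^{2/3}$ |
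| PAGE | 2 | several | $\min\{\varsigma/\varepsilon,\sqrt n\}$ |
| **Algorithm 1** | 1 | 1 | $\sqrt n$ |
| **Lower bound (Theorem 4.1)** | 1 | any | $\min\{\varsigma^2/\varepsilon^2,\sqrt n\}$ |

### 3.3 Convergence Analysis

**Assumption 3.1** (Initial gap). $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.

**Assumption 3.2** (Smoothness). Each $\nabla\mathcal L_i$ is $M$-Lipschitz.

**Assumption 3.3** (Walk). $P$ is symmetric, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and $\lambda=\max(\lambda_2,|\lambda_n|)<1$.

**Assumption 3.4** (Heterogeneity). $\|\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\|\le\varsigma$ for all $i$ and $w$.

Algorithm 1 does not need Assumption 3.4. Let $\tau=1/(1-\lambda)$. Let $\tau_{\rm hit}$ be the larger of $\tau$ and the maximal expected time to reach one client from another. Let $H$ be the least positive integer with $4^H\ge\tau_{\rm hit}/\tau$, and set

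$$m=\lceil\sqrt{\tau\tau_{\rm hit}}\rceil,\quad m_\ell=8\cdot2^\ell m,\quad \eta=\frac1{3M\sqrt H},\quad \delta=\frac1{2Mn^2H2^H},\quad S=\Big\lceil\frac{120M\Delta\sqrt H}{\varepsilon^2}\Big\rceil .$$

Finally, let $g$ be the least positive integer with $n\lambda^g\le1/(200S)$. Thus $g\le1+\tau\ln(200nS)$, and $g=1$ under uniform sampling.

**Theorem 3.5.** *Let Assumptions 3.1 to 3.3 hold, and let $\varepsilon^2\le M\Delta$. The output of Algorithm 1 satisfies $\|\nabla\mathcal L\|\le\varepsilon$ with probability at least $9/10$. The expected number of rounds is*

$$O\Big(\tau_{\rm hit}\log n+\frac{M\Delta}{\varepsilon^2}\sqrt{\log n}\,\big(\sqrt{\tau\tau_{\rm hit}}\,\log n+g\big)\Big).$$

The proof is in Appendix A.1. Up to logarithms, the leading term improves on MC-SAG by the factor $\sqrt{\tau_{\rm hit}/\tau}$. This factor has order $\sqrt n$ whenever $\lambda$ is bounded away from $1$, as on a non-bipartite 3-regular expander. On a ring it is a constant.

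## 4 Lower Bound and Consequences

We now allow any method with $K=1$. In round $t$ the method learns $i_t$, chooses a point $x_t$, and receives $\mathcal L_{i_t}(x_t)$ and $\nabla\mathcal L_{i_t}(x_t)$. Each query, and the final output, may be any measurable function of the entire history and a random seed. Messages and memory are therefore unlimited.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $P$ be any transition matrix, let $D=1/\max_{i,j}P_{ij}$, and suppose that $\varsigma\ge C\varepsilon$ and $M\Delta\ge C\varepsilon^2$. For all sufficiently large $d$ and every method with $K=1$ that uses*

$$T\le c\,\frac{M\Delta}{\varepsilon^2}\min\Big\{\frac{\varsigma^2}{\varepsilon^2},\sqrt D\Big\}$$

*rounds, there are losses on $\mathbb R^d$ satisfying Assumptions 3.1, 3.2 and 3.4 for which the output has $\|\nabla\mathcal L\|>\varepsilon$ with probability at least $4/5$.*

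The proof is in Appendices A.2 and A.3. The hard objective hides a sequence of directions at the leaves of a binary tree. To pass a leaf, a method needs a vector of bounded norm that has constant correlation with the hidden direction. Scaling up a weakly correlated vector does not suffice.

Each client adds noise at many levels of the tree. Large noise changes only over long stretches of the sequence, which keeps every client's loss smooth. A returning client can cancel only the noise that has not changed since its previous visit.

**Corollary 4.2** (The model is enough). *Consider uniform sampling with $\varsigma\ge C\varepsilon$ and $M\Delta\ge C\sqrt n\,\varepsilon^2$. Put $X=(M\Delta/\varepsilon^2)\min\{\varsigma^2/\varepsilon^2,\sqrt n\}$. Every method with $K=1$ needs $\Omega(X)$ rounds in the worst case to succeed with probability $2/3$. A model-only method does so in $O(X\log^{3/2}n)$ rounds.*

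*Proof.* The lower bound is Theorem 4.1 with $D=n$. If $\varsigma^2/\varepsilon^2\le\sqrt n$, use SGD, which is model-only and needs $O(M\Delta\varsigma^2/\varepsilon^4)$ rounds (Ghadimi & Lan, 2013). Otherwise use Theorem 3.5 with $\tau=g=1$ and $\tau_{\rm hit}=n$, and stop after five times the bound on the expected number of rounds. ∎

**Corollary 4.3** (One query per sample). *Let $\varsigma\ge C\varepsilon$ and $M\Delta\ge C\varepsilon^2$. Stochastic non-convex optimization with one query per sample has complexity $\Theta(M\Delta\varsigma^2/\varepsilon^4)$. This holds even if every sampled loss is $M$-smooth and the gradient noise is always bounded by $\varsigma$.*

*Proof.* Apply Theorem 4.1 with uniform sampling and $n\ge\varsigma^4/\varepsilon^4$. SGD gives the matching upper bound. ∎

PAGE uses $O(\varsigma^2/\varepsilon^2+M\Delta\varsigma/\varepsilon^3)$ independent samples, each evaluated at no more than two points (Li et al., 2021). Under uniform sampling it runs on the walk with a constant number of vectors per message. Take $n$ large, $\varsigma=n^{1/4}\varepsilon$ and $M\Delta/\varepsilon^2\ge n^{1/4}$. Then PAGE needs $O(n^{1/4}M\Delta/\varepsilon^2)$ rounds, while every method with $K=1$ needs $\Omega(n^{1/2}M\Delta/\varepsilon^2)$. A second local gradient therefore saves a factor of order $n^{1/4}$.

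## 5 Conclusion

With one gradient per visit and uniform sampling, sending only the model is optimal in the worst case up to logarithms. SGD is optimal while $\varsigma^2/\varepsilon^2\le\sqrt n$. Beyond that point, chance revisits provide enough variance reduction to hold the cost at about $\sqrt n$ rounds per step. A second gradient per visit, combined with auxiliary vectors, gives a polynomial saving at intermediate accuracies.

## REFERENCES

D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

Anonymous. Communication-efficient random-walk optimizer for decentralized learning. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *ICML*, 2021.

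Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

M. Even. Stochastic gradient descent under Markovian sampling schemes. In *ICML*, 2023.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

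D. Malkhi, M. K. Reiter, A. Wool, and R. N. Wright. Probabilistic quorum systems. *Information and Computation*, 2001.

X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. *IEEE Transactions on Signal Processing*, 2020.

P. Matthews. Covering problems for Markov chains. *Annals of Probability*, 1988.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

W. Powell and H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. In *ICML*, 2024.

X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richtárik. MISO is making a comeback with better proofs and rates. arXiv preprint, 2019.

S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for smooth nonconvex optimization. In *IEEE CDC*, 2016.

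T. Sun, D. Li, and B. Wang. Adaptive random walk gradient descent for decentralized optimization. In *ICML*, 2022.

A. Triastcyn, M. Reisser, and C. Louizos. Decentralized learning with random walks and communication-efficient adaptive optimization. In *NeurIPS Workshop on Federated Learning*, 2022.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.

## A Proofs

### A.1 Proof of Theorem 3.5

Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $P$, and put $Z=\sum_{k\ge2}\phi_k\phi_k^\top/(1-\lambda_k)$. Then $\|Z\|\le\tau$. We use three standard facts (Aldous & Fill, 2002, Chapter 2; Matthews, 1988).

- The expected time to hit $i$ from the uniform distribution is $nZ_{ii}$. Hence $nZ_{ii}\le\tau_{\rm hit}$.
- The expected time to hit $j$ from $i$ is $n(Z_{jj}-Z_{ij})$. Hence $\tau_{\rm hit}\le2n\tau$ and $H=O(\log n)$.
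- The expected time to visit every client is at most $\tau_{\rm hit}(1+\ln n)$.

**Lemma A.1.** *Let $N_i$ count the visits to client $i$ in $b$ rounds of a stationary walk, and put $a_i=nN_i/b$. Let $(a_i')$ be an independent copy. Then $\mathbb Ea_i=1$ and $\mathbb Ea_i^2\le1+2\tau_{\rm hit}/b$. For any vectors $h_1,\dots,h_n$,*

$$\mathbb E\Big\|\frac1n\sum_i(a_ia_i'-1)h_i\Big\|^2\le\Big(\frac{4\tau}b+\frac{4\tau\tau_{\rm hit}}{b^2}\Big)\frac1n\sum_i\|h_i\|^2.\tag{3}$$

*Proof.* Stationarity gives $\mathbb Ea_i=1$. The covariance matrix of $(a_i)$ is

$$Q=\frac n{b^2}\sum_{k\ge2}\Big(\sum_{s,t=1}^b\lambda_k^{|s-t|}\Big)\phi_k\phi_k^\top .$$

The inner sum is at most $b(1+\lambda_k)/(1-\lambda_k)$ if $\lambda_k\ge0$, and at most $b$ otherwise. In both cases it is at most $2b/(1-\lambda_k)$. So $0\preceq Q\preceq(2n/b)Z$, which gives $\|Q\|\le2n\tau/b$ and $Q_{ii}\le2\tau_{\rm hit}/b$.

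By independence, the left side of (3) equals $n^{-2}\sum_{i,j}(2Q_{ij}+Q_{ij}^2)\langle h_i,h_j\rangle$. The matrix $(Q_{ij}^2)$ is symmetric and nonnegative, with row sums $(Q^2)_{ii}\le\|Q\|Q_{ii}$. Its norm is therefore at most $4n\tau\tau_{\rm hit}/b^2$, and (3) follows. ∎

For $\ell<H$ we have $\tau/m\le\sqrt{\tau/\tau_{\rm hit}}\le2^{-\ell}$. With $b=m_\ell$, the factor in parentheses in (3) is thus at most $4^{-\ell}$.

*Proof of Theorem 3.5.* **Independent windows.** We have $|P^s_{ij}-1/n|\le\lambda^g$ for $s\ge g$. Given the past, the first client after the idle rounds is therefore within total variation $n\lambda^g/2$ of uniform. Each client has probability at most $2/n$.

The iterates are deterministic functions of the Record and Report windows. There are at most $2S$ of these, with fixed order and fixed lengths. Replacing them by independent stationary walks changes the success probability by at most $Sn\lambda^g\le1/200$. We make this replacement until we count rounds.

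**One estimate.** Fix a non-refresh step $k$, and write $\ell=\ell(k)$, $p=p(k)$ and $R_k=\|w_k-w_p\|$. The iterates $w_0,\dots,w_k$ depend only on the windows used for $\widehat d_j$ with $j<k$. Condition on those windows. The two windows used for $\widehat d_k$ are independent of them.

Index the Report rounds by $t$. Let $x_t$ be the received message and let $c_t=nN_k(i_t)/m_\ell^2$. Define

$$d_k=\sum_tc_t\big(\nabla\mathcal L_{i_t}(w_k)-\nabla\mathcal L_{i_t}(w_p)\big),\qquad \epsilon_k=d_k-\big(\nabla\mathcal L(w_k)-\nabla\mathcal L(w_p)\big).$$

Apply Lemma A.1 with $h_i=\nabla\mathcal L_i(w_k)-\nabla\mathcal L_i(w_p)$. It shows that $\epsilon_k$ has conditional mean zero and conditional second moment at most $4^{-\ell}M^2R_k^2$.

The estimate $\widehat d_k$ is $d_k$ with $x_t$ in place of $w_k$. We have $\sum_tc_t\le n$, and

$$\|x_{t+1}-w_k\|+R_k\le(1+\delta Mc_t)\big(\|x_t-w_k\|+R_k\big).$$

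Hence $\|x_t-w_k\|\le(e^{\delta Mn}-1)R_k\le2\delta MnR_k$. It follows that

$$\|\widehat d_k-d_k\|\le2\delta M^2n^2R_k=\frac{MR_k}{H2^H}.$$

**Accumulated error.** Let $\mathcal C(k)$ consist of $k,p(k),p(p(k)),\dots$, stopping before the first refresh. It has at most $H$ elements, and

$$v_k-\nabla\mathcal L(w_k)=\sum_{j\in\mathcal C(k)}\big(\epsilon_j+\widehat d_j-d_j\big).$$

The $\epsilon_j$ are martingale differences. Using their orthogonality, and Cauchy–Schwarz for the other terms, we get

$$\mathbb E\|v_k-\nabla\mathcal L(w_k)\|^2\le4M^2\sum_{j\in\mathcal C(k)}4^{-\ell(j)}\,\mathbb ER_j^2 .$$

Each $j$ belongs to at most $2^{\ell(j)}$ sets $\mathcal C(k)$. Also $R_j^2\le2^{\ell(j)}\eta^2\sum_{s=p(j)}^{j-1}\|v_s\|^2$. For a fixed value of $\ell(j)$, these ranges of $s$ are disjoint. Therefore

$$\sum_{k<S}\mathbb E\|v_k-\nabla\mathcal L(w_k)\|^2\le4HM^2\eta^2\sum_{k<S}\mathbb E\|v_k\|^2=\frac49\sum_{k<S}\mathbb E\|v_k\|^2.\tag{4}$$

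**Descent.** Smoothness gives

$$\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac\eta2\|\nabla\mathcal L(w_k)\|^2-\frac\eta2(1-M\eta)\|v_k\|^2+\frac\eta2\|v_k-\nabla\mathcal L(w_k)\|^2 .$$

Sum over $k$, and use (4) and $1-M\eta\ge2/3$. This yields

$$\frac1S\sum_{k<S}\mathbb E\|\nabla\mathcal L(w_k)\|^2\le\frac{2\Delta}{\eta S}\le\frac{\varepsilon^2}{20}.$$

By Markov's inequality, the failure probability for the actual walk is at most $1/20+1/200$.

**Number of rounds.** Idle rounds and Store phases take $O(S(g+m))$ rounds. At most $S/2^\ell$ steps have $\ell(k)=\ell$, so Record and Report take $O(SHm)$ rounds.

There are at most $1+S/2^H$ refreshes, and each visits all clients twice. Since $\tau_{\rm hit}/2^H\le m$, they take $O((\tau_{\rm hit}+Sm)\log n)$ rounds in expectation.

A Rescale phase waits for the set $U$ of clients visited in one Store window. Write $P=(1-\lambda)\mathbf 1\mathbf 1^\top/n+P'$ with $\|P'\|\le\lambda$. The restriction of $P$ to the complement of $U$ then has norm at most $1-|U|/(n\tau)$. So the expected wait, given the past, is $O(\tau n/|U|)$.

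Let $(a_i)$ be the normalized visit counts of that Store window. Cauchy–Schwarz gives $n/|U|\le n^{-1}\sum_ia_i^2$. Lemma A.1 and the bound $2/n$ on the starting distribution give $\mathbb E[n/|U|]\le2(1+2\tau_{\rm hit}/m)$. Each Rescale thus takes $O(\tau+\tau\tau_{\rm hit}/m)=O(m)$ rounds in expectation.

The total is $O(\tau_{\rm hit}\log n+S(m\log n+g))$, as claimed. ∎

### A.2 The Hard Instance

Notation in the rest of the appendix is independent of Appendix A.1. Constants in $O(\cdot)$ are absolute.

Fix an integer $J\ge1$ and a real number $a\ge1$. Take the complete binary tree with leaves $1,\dots,2^J$, numbered from left to right. Leaves have height $0$. Label each internal node by the last leaf of its left subtree. The labels are $1,\dots,2^J-1$, and the root has label $2^{J-1}$.

Split the clients into groups of size two or three, and let $G(i)$ be the group of client $i$. Choose $s_i\in\{1,-1,-2\}$ summing to zero in each group.

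Let $V$ be a matrix with $d$ rows and the following orthonormal columns:

- $u_j$ for each leaf $j$;
- $e_k$ for each label $k$;
- $\xi_{G,\nu}$ for each group $G$ and each node $\nu$, including leaves.

Write $y_j=\langle u_j,x\rangle$ and $z_k=\langle e_k,x\rangle$. For an internal node $\nu$ with label $k$, put $e_\nu=e_k$ and $z_\nu=z_k$.

**Leaves.** Fix three functions of one variable.

- $\chi$ is smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.
- $\varphi\le0$ is smooth and nonincreasing, with $\varphi'=-2$ on $[-3,1]$ and $\varphi'=0$ outside $[-4,2]$.
- $\psi(\rho)=\rho^2/2$ for $\rho\le3$, and $\psi(\rho)=3\rho-9/2$ for $\rho\ge3$.

Define

$$\Phi_j(x)=\psi(\|x\|)+\varphi(y_j)+\chi(2y_j-1)\,\chi(4-\|x\|)\,\varphi(z_j),$$

omitting the last term when $j=2^J$. Differentiating gives

$$\nabla\Phi_j(x)=\mu x+pu_j+qe_j.\tag{5}$$

For an absolute constant $C_0\ge1$, the coefficients have these properties:

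- $\min\{1,3/\|x\|\}\le\mu\le C_0$, and $\mu=1$ if $\|x\|\le3$.
- $-C_0\le p\le\varphi'(y_j)\le0$, and $p=0$ if $y_j\ge2$.
- $q\le0$, and $q=0$ unless $y_j>1/2$ and $\|x\|<4$.

We take $C_0$ large enough that $\nabla\Phi_j$ is bounded by $C_0$ and is $C_0$-Lipschitz, and that $-C_0\le\Phi_j(x)-3\|x\|\le0$.

**Internal nodes.** Put $A=4C_0$, $\delta_0=1/(2\sqrt J)$ and $W_\ell=4\cdot2^{3\ell/4}$. Define

$$\theta_\ell(z)=\chi\Big(\frac{z-1}{W_\ell-2}\Big),\qquad r_\ell(z)=\int_0^z\min\{(s-\delta_0)_+,\ 1/2,\ (W_\ell-s)_+\}\,ds .$$

Let $B_0=C_0$ and $B_\ell=2B_{\ell-1}+(6+A)W_\ell$. Since $\sum_\ell W_\ell2^{-\ell}$ converges, $B_\ell=O(2^\ell)$. For a node $\nu$ of height $\ell\ge1$ with left child $\nu_0$ and right child $\nu_1$, set

$$\Gamma_\nu(x)=\Phi_{\nu_1}(x-W_\ell e_\nu)-B_{\ell-1}-3W_\ell-\Phi_{\nu_0}(x),$$

$$\Phi_\nu(x)=\Phi_{\nu_0}(x)+\theta_\ell(z_\nu)\Gamma_\nu(x)-Ar_\ell(z_\nu).$$

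Induction and the triangle inequality give

$$-B_\ell\le\Gamma_\nu\le0,\qquad -B_\ell\le\Phi_\nu(x)-3\|x\|\le0.\tag{6}$$

Let $\Phi$ be the function at the root.

Each node has a *center* $c_\nu$ and a *weight* $\omega_\nu(x)$. The root has center $0$ and weight $1$. The children of a node $\nu$ of height $\ell$ have

$$c_{\nu_0}=c_\nu,\quad c_{\nu_1}=c_\nu+W_\ell e_\nu,\quad \omega_{\nu_0}=(1-\theta_\ell(z_\nu))\,\omega_\nu,\quad \omega_{\nu_1}=\theta_\ell(z_\nu)\,\omega_\nu .$$

The weights at each height sum to one. Unrolling the recursion, with $\ell$ denoting the height of $\nu$, gives

$$\nabla\Phi(x)=\sum_{j}\omega_j\nabla\Phi_j(x-c_j)+\sum_{\nu\ \rm internal}\omega_\nu\big[\theta_\ell'(z_\nu)\Gamma_\nu(x-c_\nu)-Ar_\ell'(z_\nu)\big]e_\nu.\tag{7}$$

**Lemma A.2.** *If $z_{\rm root}\le1$, then $\|\nabla\Phi(x)\|\ge1$.*

*Proof.* Descend from the root, going left when $z_\nu\le1$ and right when $z_\nu\ge W_\ell-1$. Every node reached has weight one. Suppose the descent stops at an internal node $\nu$. Then $r_\ell'(z_\nu)=1/2$. By (6) and (7), the $e_\nu$-component of the gradient is at most $C_0-A/2\le-1$.

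Otherwise the descent reaches a leaf $j$, and $j<2^J$. Put $\tilde x=x-c_j$. All the derivatives $\theta_\ell'$ on the path vanish, so

$$\nabla\Phi(x)=\mu\tilde x+pu_j+qe_j-A\sum_{\nu\ \text{on the path}}r_\ell'(z_\nu)e_\nu .$$

The descent went left at the node labeled $j$. Hence $z_j\le1$ and $\langle e_j,\tilde x\rangle=z_j$.

Suppose $\|\tilde x\|\le3$, so that $\mu=1$. If $y_j\le1$, the $u_j$-component is at most $y_j-2\le-1$. If $y_j\ge1$, the $e_j$-component is at most $z_j-2\le-1$.

Suppose $\|\tilde x\|>3$. Complete the columns of $V$ to an orthonormal basis. We compare each coordinate of the gradient with the same coordinate of $\mu\tilde x$. All terms other than $\mu\tilde x$ have nonpositive coordinates, so they can reduce an absolute value only where $\tilde x$ is positive. There are three places to check.

- In direction $u_j$, a reduction requires $0<y_j<2$.
- At a right turn, a positive coordinate means $z_\nu>W_\ell$. Then $r_\ell'(z_\nu)=0$ and there is no reduction.
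- At a left turn with $2\delta_0\le z_\nu\le1$, we have $r_\ell'(z_\nu)\ge z_\nu/2$. The gradient coordinate is at most $\mu z_\nu-2C_0z_\nu\le-\mu z_\nu$. So a reduction requires $0<z_\nu<2\delta_0$.

The exceptional coordinates of $\tilde x$ have total squared length at most $4+4\delta_0^2J=5$. Therefore

$$\|\nabla\Phi(x)\|^2\ge\mu^2(\|\tilde x\|^2-5)\ge9\big(1-5/\|\tilde x\|^2\big)\ge4.\qquad∎$$

**Client noise.** Let $\ell_*$ be the largest $\ell\in\{0,\dots,J\}$ with $2^{5\ell/8}\le a$. Put $a_\ell=2^{5\ell/8}$ for $\ell<\ell_*$, and $a_{\ell_*}=a$. For each group $G$, define

$$h_G(x)=\sum_{\ell=0}^{\ell_*}\ \sum_{\nu\text{ of height }\ell}\omega_\nu(x)\,a_\ell^2\sin\frac{\langle\xi_{G,\nu},x\rangle}{a_\ell}.$$

Finally, let $\kappa(x)=\chi(2-\|x\|/R)$ with $R\ge4+\max_j\|c_j\|$, and set

$$f_i=\kappa\,(\Phi+s_ih_{G(i)})+(1-\kappa)\,3\|x\|.$$

The average of the $f_i$ is $f=\kappa\Phi+(1-\kappa)3\|x\|$.

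**Lemma A.3.** *There is an absolute constant $C_1$ such that the following hold whenever $R$ is large enough in terms of $J$ and $a$.*

1. *Each $\nabla f_i$ is $C_1$-Lipschitz, and $\|\nabla f_i-\nabla f\|\le C_1a$.*
2. *$f(0)-\inf f\le C_12^J$.*
3. *$\|\nabla f(x)\|\ge1$ if $z_{\rm root}\le1$ or $\|x\|\ge R$.*

*Proof.* All gradients are locally Lipschitz, so it suffices to bound Hessians almost everywhere.

Applied to a subtree, (7) shows that a node of height $\ell$ satisfies

$$\|\nabla\Phi_\nu\|\le C_0+\sum_{1\le l\le\ell}O(B_l/W_l+1)=O(2^{\ell/4}).$$

The Hessian of $\Phi_\nu$ is a convex combination of the children's Hessians, plus

$$\theta_\ell'\,(e_\nu\nabla\Gamma_\nu^\top+\nabla\Gamma_\nu e_\nu^\top)+\theta_\ell''\,\Gamma_\nu e_\nu e_\nu^\top-Ar_\ell''\,e_\nu e_\nu^\top .$$

The first two terms have norm $O(2^{\ell/4}/W_\ell+2^\ell/W_\ell^2)=O(2^{-\ell/2})$. After unrolling, their total is $O(1)$, because the weights at each height sum to one. The third terms lie along orthogonal directions, so their weighted sum has norm at most $A$. Hence $\|\nabla^2\Phi\|=O(1)$.

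The function $h_G$ has a similar recursion. At each node it interpolates between the children using $\theta_\ell$, and adds that node's sine term if there is one. Let $\bar a_\ell=a_{\min(\ell,\ell_*)}$. For $\ell<J$ we have $\bar a_\ell\le2\cdot2^{5\ell/8}$. Thus $\bar a_{\ell-1}/W_\ell=O(2^{-\ell/8})$ for $1\le\ell\le J$.

The function at height $\ell$ in this recursion has absolute value $O(\bar a_\ell^2)$. Its gradient has norm at most

$$\sum_{l\le\min(\ell,\ell_*)}a_l+\sum_{1\le l\le\ell}O(\bar a_{l-1}^2/W_l)=O(\bar a_\ell).$$

The interpolation at height $\ell$ adds Hessian terms of norm $O(\bar a_{\ell-1}/W_\ell+\bar a_{\ell-1}^2/W_\ell^2)=O(2^{-\ell/8})$, which is summable. The second derivatives of the sine terms are at most one in absolute value and lie along orthogonal directions. Hence $\|\nabla h_G\|=O(a)$ and $\|\nabla^2h_G\|=O(1)$.

On $\|x\|\ge R$, the functions $\Phi-3\|x\|$ and $h_G$ and their gradients are bounded independently of $R$. The extra terms caused by the cutoff $\kappa$ therefore vanish uniformly as $R\to\infty$. This proves item 1.

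By (6), $f(0)\le0$ and $f\ge-B_J$, which proves item 2.

For $\|x\|\le R$, item 3 is Lemma A.2. Now let $\|x\|\ge R$. Then

$$\nabla\Phi_j(x-c_j)=3\frac{x-c_j}{\|x-c_j\|}+\varphi'(y_j)u_j .$$

The functions $\varphi'$, $\theta_\ell'$ and $r_\ell'$ have compact support. So (7) gives $\langle\nabla\Phi(x),x\rangle\ge3\|x\|-C_J$, where $C_J$ depends only on $J$. Also $(\Phi-3\|x\|)\langle\nabla\kappa,x\rangle\ge0$. Hence $\langle\nabla f(x),x\rangle\ge3\|x\|-C_J\ge\|x\|$ when $R$ is large. ∎

### A.3 Proof of Theorem 4.1

Draw $V$ uniformly among matrices with orthonormal columns, independently of the walk and the method's seed. Run the method on $(f_i)$ for $T$ rounds, and call its output $x_{T+1}$.

Collecting terms in (5), (7) and the definition of $f_i$ gives

$$\nabla f_{i_t}(x_t)=\alpha_tx_t+Vb_t .$$

The scalar $\alpha_t$, the coefficient vector $b_t$ and the value $f_{i_t}(x_t)$ are functions of $(i_t,V^\top x_t,\|x_t\|)$. Moreover, $b_t=0$ when $\|x_t\|\ge2R$. We write $b_t[v]$ for the coefficient of a column $v$ of $V$.

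The next lemma is a version of the random rotation argument used by Carmon et al. (2020).

**Lemma A.4.** *Let $\beta=\min\{\delta_0,1/100\}$. If $d$ is large enough, the following event $\mathcal E$ has probability at least $0.99$: for every $t\le T+1$ with $\|x_t\|\le2R$, the vector $V^\top x_t$ is within distance $\beta$ of $\operatorname{span}(b_1,\dots,b_{t-1})$.*

*Proof.* Fix the seed and the walk. After each round $s$, reveal $V^\top x_s$ and $Vb_s$. These determine the method's observations. Let $E_t=\operatorname{span}\{x_s,Vb_s:s\le t\}$. Let $q_t$ be the normalized component of $x_t$ orthogonal to $E_{t-1}$, or zero if there is no such component.

Replacing $V$ by $OV$, where $O$ is orthogonal and fixes $E_{t-1}$ pointwise, leaves the revealed history before round $t$ unchanged. The conditional law of $V$ is therefore invariant under these maps. If $V$ has $N$ columns, it follows that $\mathbb E\|V^\top q_t\|^2\le N/(d-2T)$.

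Put $\gamma=\beta/(4R)$. For large $d$, Markov's inequality gives $\sum_t\|V^\top q_t\|^2\le\gamma^2$ with probability at least $0.99$. The nonzero $q_t$ are orthonormal, so on this event $\|V^\top q\|\le\gamma\|q\|$ for every $q$ in their span.

By induction, $x_t=Vb+q$ with $b\in\operatorname{span}(b_1,\dots,b_{t-1})$ and $q\in\operatorname{span}(q_1,\dots,q_t)$. We have $\|x_t\|\ge\|(I-VV^\top)q\|\ge\|q\|/2$. Thus $\|V^\top x_t-b\|=\|V^\top q\|\le2\gamma\|x_t\|\le\beta$. ∎

Define the *frontier* by $j_1=1$ and the following rule. Round $t$ *finishes* the leaf $j=j_t$ if

$$j<2^J,\qquad \langle u_j,x_t\rangle\ge1/2,\qquad \|x_t-c_j\|\le4 .$$

In that case $j_{t+1}=j_t+1$. Otherwise $j_{t+1}=j_t$.

**Lemma A.5.** *On $\mathcal E$, the following hold for every $t\le T$.*

1. *$b_t[e_k]=0$ for $k\ge j_{t+1}$.*
2. *$b_t[u_k]=0$ for $k>j_t$.*
3. *$b_t[\xi_{G,\nu}]=0$ unless $G=G(i_t)$ and the subtree of $\nu$ contains a leaf numbered at most $j_t$.*

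*Proof.* We use induction on $t$, and may assume $\|x_t\|\le2R$. By item 1 for earlier rounds and the event $\mathcal E$, we have $|\langle e_k,x_t\rangle|\le\delta_0$ for all $k\ge j_t$. At nodes with these labels, $\theta_\ell$, $\theta_\ell'$ and $r_\ell'$ all vanish.

Consider a node whose leaves all lie to the right of $j_t$. Its lowest common ancestor with $j_t$ has label at least $j_t$, so the node has weight zero. This gives items 2 and 3.

The center of a leaf $j\le j_t$ involves only labels below $j$. So the only remaining source of a coefficient on $e_k$ with $k\ge j_t$ is the term $qe_{j_t}$ in (5). It is zero unless round $t$ finishes $j_t$. This gives item 1. ∎

For $0\le\ell\le\ell_*$, let $\nu_{t,\ell}$ be the ancestor of $j_t$ at height $\ell$. Let $\mathcal R_{t,\ell}$ be the set of rounds $s<t$ for which $j_s$ lies in the subtree of $\nu_{t,\ell}$. Let $I_{t,\ell}$ indicate that $G(i_s)=G(i_t)$ for some $s\in\mathcal R_{t,\ell}$. Define

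$$X_t=a^{-2}+\sum_{\ell=0}^{\ell_*}2^{-5(\ell-1)/4}\,I_{t,\ell}.$$

**Lemma A.6.** *Suppose that $\mathcal E$ holds and that round $t^*$ finishes leaf $j$. Let $\mathcal A_j=\{t<t^*:j_t=j\}$. Then $\sum_{t\in\mathcal A_j}X_t\ge c_0$, where $c_0=1/(400C_0^2)$.*

*Proof.* If $I_{t,0}=1$ for some $t\in\mathcal A_j$, then $X_t\ge1$ and we are done. So assume that the groups visited in $\mathcal A_j$ are distinct.

For $t\in\mathcal A_j$, let $\ell_t$ be the largest $\ell\le\ell_*$ with $I_{t,\ell}=0$. Either $\ell_t=\ell_*$ or $I_{t,\ell_t+1}=1$. In both cases $X_t\ge a_{\ell_t}^{-2}$.

Put $\nu_t=\nu_{t,\ell_t}$ and $\xi^t=\xi_{G(i_t),\nu_t}$. We claim that $b_s[\xi^t]=0$ for all $s<t^*$ with $s\ne t$. By Lemma A.5, a nonzero coefficient requires that $G(i_s)=G(i_t)$ and that $j_s$ lies in the subtree of $\nu_t$. For $s<t$ this contradicts $I_{t,\ell_t}=0$. For $s>t$ it contradicts the distinctness of the groups.

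If $b_t\ne0$, the claim and $\mathcal E$ give $|\langle\xi^t,x_t\rangle|\le\beta$. The cosine in the derivative of the corresponding sine term is then at least $1/2$. Evaluating at $x_t$, we obtain

$$|b_t[\xi^t]|\ge\kappa\,\omega_{\nu_t}a_{\ell_t}/2,\qquad |b_t[u_j]|\le\kappa\,\omega_jC_0\le\kappa\,\omega_{\nu_t}C_0 .$$

Hence $b_t[u_j]=\gamma_t\,b_t[\xi^t]$ for some $\gamma_t$ with $|\gamma_t|\le2C_0/a_{\ell_t}$. If $b_t=0$, take $\gamma_t=0$. Set

$$v=u_j-\sum_{t\in\mathcal A_j}\gamma_t\xi^t,\qquad \Lambda^2=\sum_{t\in\mathcal A_j}\gamma_t^2 .$$

By the claim and Lemma A.5, $v$ is orthogonal to $Vb_s$ for every $s<t^*$. It also lies in the range of $V$, so $\mathcal E$ gives $\langle v,x_{t^*}\rangle\le\beta\|v\|\le(1+\Lambda)/100$.

On the other hand, $v$ is orthogonal to $c_j$, and round $t^*$ finishes $j$. Therefore

$$\langle v,x_{t^*}\rangle=\langle v,x_{t^*}-c_j\rangle\ge\tfrac12-4\Lambda .$$

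Together these bounds give $\Lambda\ge1/10$. Since $\Lambda^2\le4C_0^2\sum_{t\in\mathcal A_j}X_t$, the lemma follows. ∎

*Proof of Theorem 4.1.* Call round $t$ *regular* if $|\mathcal R_{t,\ell}|\le2^\ell\sqrt D$ for all $\ell\le\ell_*$. Given $V$ and the seed, this is decided before $i_t$ is drawn. Each group has at most three clients. So in a regular round, the conditional probability that $I_{t,\ell}=1$ is at most $3\cdot2^\ell/\sqrt D$. It follows that

$$\mathbb E\big[X_t\mathbf 1\{t\text{ regular}\}\big]\le a^{-2}+\frac3{\sqrt D}\sum_{\ell\ge0}2^{\ell-5(\ell-1)/4}=O\big(a^{-2}+D^{-1/2}\big).\tag{8}$$

Call a node of height $\ell$ *slow* if the frontier spends more than $2^\ell\sqrt D$ rounds in its subtree. Maximal slow nodes have disjoint subtrees, so together they contain at most $T/\sqrt D$ leaves. In every irregular round, the frontier lies in the subtree of a slow node.

By Lemma A.6, on $\mathcal E$ the number of finished leaves is therefore at most

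$$Y=\frac T{\sqrt D}+\frac1{c_0}\sum_{t\le T}X_t\mathbf 1\{t\text{ regular}\}.$$

By (8), $\mathbb EY=O\big(T/\min\{a^2,\sqrt D\}\big)$. Hence there is an absolute $c'>0$ such that

$$T\le c'\,2^J\min\{a^2,\sqrt D\}\tag{9}$$

implies $Y<2^{J-1}$ with probability at least $0.9$.

When this event and $\mathcal E$ both hold, $j_{T+1}\le2^{J-1}$. By Lemma A.5, no $b_t$ has a coefficient on $e_{\rm root}$. The output then has either $\|x_{T+1}\|>2R$ or $|z_{\rm root}|\le\beta$. Lemma A.3 gives $\|\nabla f(x_{T+1})\|\ge1$ in both cases. This has probability at least $0.89$ on average over $V$, and hence for some fixed $V$.

It remains to rescale. Put $s=2C_1\varepsilon/M$ and

$$\mathcal L_i(w)=2\varepsilon s\,f_i\Big(\frac{w-w_0}s\Big),\qquad a=\frac\varsigma{2C_1\varepsilon},\qquad J=\Big\lfloor\log_2\frac{M\Delta}{4C_1^2\varepsilon^2}\Big\rfloor .$$

For a large enough absolute constant $C$, we have $a\ge1$ and $J\ge1$. Lemma A.3 gives Assumptions 3.1, 3.2 and 3.4. The bound $\|\nabla f\|\ge1$ becomes $\|\nabla\mathcal L\|\ge2\varepsilon$. For a small enough absolute constant $c$, the hypothesis on $T$ implies (9). ∎

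## B Future Directions

Corollary 4.2 leaves a gap of $\log^{3/2}n$. On graphs of bounded degree, Theorem 4.1 gives only $\Omega(M\Delta/\varepsilon^2)$. There the walk often returns to a client after two rounds, which provides a second evaluation. The exact dependence on the degree is not determined here.

The separation in Section 4 uses both a second gradient and auxiliary vectors. We do not know whether several local gradients give the same gain when only the model is sent.

Algorithm 1 assumes exact local gradients and real-valued messages. Its first rescaling magnifies rounding errors by a factor polynomial in $n$. Extending the analysis to noisy local gradients and to a fixed number of bits per coordinate remains open.
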